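# How Much Is a Data Curriculum Worth? Sharp Bounds on the Price of Data Order via Functional Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Training pipelines save their cleanest data for last. We determine how much any ordering can gain over any other when the step sizes are retuned for each. The setting is one-pass SGD in power-law regression with capacity exponent $\beta$ and source exponent $s$, and the bounds are uniform over all collections of label-noise levels. The answer changes at $s=3-1/\beta$. Up to this threshold, at small learning rates and long horizons, every order matches both the signal error and the noise error of any curriculum once the data is multiplied by more than $C_\beta=z^{2\beta-1}$, where $z^\beta=z^{\beta-1}+1$. This constant is sharp, and equals $2+\sqrt5$ at $\beta=2$. Above the threshold no constant suffices. Order then changes the scaling exponent, and we find the exact worst-case loss. A random shuffle loses at most one logarithmic factor, which is also sharp. The transition comes from a use of low-quality data that existing quality-aware laws do not see: it can serve as warm-up for scarce clean data.

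## 1 Introduction

Curriculum learning (Bengio et al., 2009) arranges training data in a deliberate order, and language-model pipelines typically move from noisy to curated text. Comparing two orders under a single learning-rate schedule can mislead, because the schedule may suit only one of them (Luo et al., 2026). We therefore ask: **if every order gets its own best schedule, how much can the order still matter?**

Zhu et al. (2026) introduced a model in which this can be made precise. They add two levels of label noise to the functional scaling law (FSL) of Li et al. (2025), and optimize data placement together with batch size. Placement is degenerate when $s>1-1/\beta$, and late placement is optimal when $s<1-1/\beta$. Their analysis holds the clean fraction and both variances fixed as the budget grows. It identifies the best schedule, but does not bound the cost of a wrong order when clean data is very scarce or very clean.

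The closest earlier comparison of orders is by Song et al. (2015). For two noise levels, a strongly convex objective and steps $c/t$, they show that the better order depends on $c$, and they tune one constant per source using an upper bound. More recent work lets the sources differ in other ways. Li and Zou (2026) separate staged from mixed training when one source is biased. Wen et al. (2026) design data and learning-rate schedules jointly for sources with different covariances. Wu et al. (2026) show that a mixture can beat both of its components when their spectra differ. Our sources have the same covariance and the same target.

We make three contributions. We prove an FSL for discrete SGD that remains valid as the label noise tends to zero (Theorem 3.1), and use it to characterize the worst order of any dataset (Theorem 4.1). We determine the price of order: a sharp constant for $s\le3-1/\beta$, and a sharp exponent beyond (Theorem 4.2). We then show that the largest advantage of a curriculum over shuffling is one logarithm (Theorem 4.4).

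## 2 Preliminaries

**Notation.** The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on the dataset, its order or the schedule. They may depend on $H$, $\theta^\star$ and the learning-rate cap $\eta$. In Theorem 3.1 and Appendices A and C they are also independent of $\eta$. *Dyadic* numbers are $1,2,4,\dots$

### 2.1 Feature-space linear regression

Features are independent draws $\phi_i\sim\mathcal N(0,H)$, where $H=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots)$. Labels are $y_i=\langle\phi_i,\theta^\star\rangle+\epsilon_i$.

**Assumption 2.1 (Power laws).** For some $\beta>1$ and $s>0$, the sequences $j^\beta\lambda_j$ and $j^{1+s\beta}\lambda_j|\theta_j^\star|^2$ have positive finite limits.

This assumption is in force throughout. The existence of the limits, as opposed to two-sided bounds, is needed only for the sharp constant. Put
$$\gamma=2-\frac1\beta,\qquad \delta=\frac1{2\beta},\qquad q=3-\frac1\beta,$$
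$$e(t)=\sum_j\lambda_j|\theta_j^\star|^2e^{-2\lambda_jt},\qquad K(t)=\sum_j\lambda_j^2e^{-2\lambda_jt},\qquad G(u)=\int_0^u\sqrt{K(t)}\,dt .$$
Comparing sums with integrals gives
$$e(t)\asymp(1+t)^{-s},\qquad K(t)\asymp(1+t)^{-\gamma},\qquad \frac{|e'(t)|}{e(t)}+\frac{|K'(t)|}{K(t)}\lesssim\frac1{1+t}.\tag{1}$$
It also shows that $t^se(t)$ and $t^{-\delta}G(t)$ have positive finite limits as $t\to\infty$.

### 2.2 Multi-level data-quality model

The noises $\epsilon_i\sim\mathcal N(0,v_i)$ are independent of each other and of the features. The variances $v_i\ge0$ are known.

A *pool* $P$ is a finite multiset of variances. An *order* is an arrangement $v=(v_1,\dots,v_n)$ of $P$, fixed before the samples are drawn. The *clean-first* order is the nondecreasing one.

For $C\ge1$, the enlarged pool $C\cdot P$ is defined as follows: whenever $P$ has $k$ samples of variance at most $x$, the pool $C\cdot P$ has $\lceil Ck\rceil$.

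### 2.3 One-pass SGD

A *schedule* splits the order into consecutive batches and assigns deterministic weights $a_i\ge0$, with sum at most $\eta$ in each batch. Starting from $\theta=0$, each batch $B$ performs the update
$$\theta\leftarrow\theta-\sum_{i\in B}a_i\bigl(\langle\phi_i,\theta\rangle-y_i\bigr)\phi_i .$$
The schedules of Zhu et al. have $a_i=\eta/|B|$. Our class also allows learning-rate schedules, reweighting and filtering. The *clock* is $\tau_i=a_1+\dots+a_i$, and the *horizon* is $T=\tau_n$.

The *risk* is the final value of $\mathbb E\|\theta-\theta^\star\|_H^2$. It equals $S+N$, where the *signal error* $S$ is the risk with label noise removed, and the *noise error* $N$ is the risk with $\theta^\star=0$.

Let $R(v)$ be the least risk of any schedule on $v$. Write $R_{\rm best}(P)$, $R_{\rm worst}(P)$ and $R_{\rm shuf}(P)$ for the minimum, maximum and median of $R(v)$ over a uniformly random order of $P$.

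## 3 A Functional Scaling Law without a Noise Floor

### 3.1 The scaling law

For a given schedule, define
$$g_i=G(T-\tau_{i-1})-G(T-\tau_i),\qquad V=\sum_iv_ig_i^2,\qquad M=\sum_ie(\tau_i)g_i^2 .$$

**Theorem 3.1 (FSL for arbitrary noise levels).** There are $c,\eta_0>0$ such that, for $\eta\le\eta_0$, every order and every schedule satisfy
$$|N-V|\le c\eta V,\qquad (1-c\eta)\bigl(e(T)+M\bigr)\le S\le e(T)+3M .$$

Appendix A contains the proof. From now on $\eta\le\eta_0\le\min\{1/2,1/(2c)\}$.

**Remark 3.2 (Relation to prior work).** The proof is the usual Volterra argument (Paquette et al., 2024; Li et al., 2025; Y. Wang et al., 2026), carried out with relative error $O(\eta)$. If the variances are bounded below, then $M\lesssim V$ and we recover the law of Zhu et al. For very clean data, $M$ must be kept. It is the term behind the known saturation of constant-step noiseless SGD (see Berthier et al., 2020; Varre et al., 2021).

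### 3.2 Variational formulation

For $a\in[0,\eta]^n$, let
$$W(a)=\sum_ia_i^2\bigl(v_i+(1+\tau_i)^{-s}\bigr),\qquad J(a)=(1+T)^{-s}+(1+T)^{-\gamma}W(a).$$

**Proposition 3.3.** For every order $v$, we have $R(v)\asymp\min_aJ(a)$.

The proof, in Appendix B, composes $a$ with the power decay of Li et al. (2026) and J. Wang et al. (2026).

## 4 The Price of Data Order

### 4.1 The worst order

For $x\in[0,\eta]^n$ with sum $X$, define
$$J^\circ(x)=(1+X)^{-s}+(1+X)^{-\gamma}\sum_ix_i^2\bigl(v_i+(1+X)^{-2}\bigr).$$
This functional does not involve the order.

**Theorem 4.1 (Risk of the worst order).** For every pool,
$$R_{\rm worst}(P)\asymp R(\text{clean-first})\asymp\min_xJ^\circ(x).$$

Appendix B contains the proof.

### 4.2 Main theory

Let $z>1$ be the solution of $z^{-1}+z^{-\beta}=1$, and set
$$C_\beta=z^{2\beta-1}.$$
Then $C_\beta\to2$ as $\beta\downarrow1$. At $\beta=2$, $z$ is the golden ratio and $C_2=2+\sqrt5$.

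**Theorem 4.2 (Price of order).**

**(I) Constant-price regime ($s\le3-1/\beta$).** Every pool has $R_{\rm worst}(P)\lesssim R_{\rm best}(P)$. Moreover:

1. Let $C>C_\beta$. There are $\eta_C,T_C>0$ such that the following holds for $\eta\le\eta_C$. Take any pool $P$, any order of it, and any schedule with horizon $T\ge T_C$ and errors $S,N$. Then **every** order of $C\cdot P$ has a schedule with $S'\le S$ and $N'\le N$. In particular,
$$R_{\rm worst}(C\cdot P)\le R_{\rm best}(P)\qquad\text{whenever } R_{\rm best}(P)\le e(T_C)/2 .$$
2. Let $1\le C<C_\beta$, and let $\eta$ be small enough. There are two-level pools $P$, with schedules of arbitrarily large horizon and arbitrarily small risk, for which no schedule on the clean-first order of $C\cdot P$ has both $S'\le S$ and $N'\le N$. If
$$z^s\ge1+s\beta z^{-\beta},\tag{2}$$
then these pools also satisfy $R_{\rm worst}(C\cdot P)>R_{\rm best}(P)$.

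**(II) Polynomial-price regime ($s>3-1/\beta$).** Put
$$d=\frac1\beta-\frac4s,\qquad \nu=\min\Bigl\{s,\ \gamma+q+d,\ \gamma+q+\frac{dq}s\Bigr\}.$$
Then $\nu>q$, and every pool has
$$R_{\rm worst}(P)\lesssim R_{\rm best}(P)^{q/\nu}.$$
The exponent is optimal: for every large $\Lambda$ there is a pool with $R_{\rm best}\lesssim\Lambda^{-\nu}\log\Lambda$ and $R_{\rm worst}\gtrsim\Lambda^{-q}$.

The proof occupies Appendices C and D. Condition (2) holds at $s=\beta=2$, the noise-limited setting simulated by Zhu et al. There the price is exactly $2+\sqrt5$ even if only the total risk is compared.

Two quality levels already produce a polynomial gap.

**Corollary 4.3 (Two-level rates).** Let $s>q$. Suppose $P$ has $m$ samples of variance $\sigma_{\rm good}^2\le m^{-s}$ and $n\ge m$ samples of variance $1$. Then
$$R_{\rm worst}\asymp\min\Bigl\{n^{-\frac{s\beta}{1+s\beta}},\ m^{-q}\Bigr\},\qquad R_{\rm best}\asymp\min\Bigl\{n^{-\frac{s\beta}{1+s\beta}},\ m^{-s}+m^{-q}\Bigl(\frac mn\Bigr)^{1-2/s}\Bigr\}.$$

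The two terms in $R_{\rm worst}$ are the optimal risks of the two sources used alone. For example, take $\beta=2$, $s=3$ and $n=m^{5/2}$.

| Data and order | Optimal risk |
|---|---|
| Noisy only | $m^{-15/7}$ |
| Clean only | $m^{-5/2}$ |
| Clean, then noisy | $m^{-5/2}$ |
| Noisy, then clean | $m^{-3}$ |

A random order avoids this polynomial loss.

**Theorem 4.4 (Price of shuffling).** Let $s>q$. Every pool with sufficiently small $R_{\rm best}$ satisfies
$$R_{\rm shuf}(P)\lesssim R_{\rm best}(P)\log\frac1{R_{\rm best}(P)} .$$
The reverse inequality holds along a sequence of pools with $R_{\rm best}\to0$.

Appendix E contains the proof.

### 4.3 Interpreting the two regimes

**Constant price: extra data replaces order.** A sample's weight is limited either by the cap $\eta$ or by its noise. Multiplying the data by $C$ supplies $C$ times as much clock from samples of the first kind. At equal total noise, it supplies $\sqrt C$ times as much progress in $G$ from samples of the second kind. A bad order can change which samples are of which kind. The equation for $z$ says that the two gains together cover every possible split.

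**Polynomial price: noisy data as warm-up.** At clock $\tau$, the model's own error acts like label noise of variance $(1+\tau)^{-s}$. A clean label used early therefore loses its advantage. Spreading the warm-up over $m$ clean samples injects noise of order $1/m$, of which a fraction of order $m^{-\gamma}$ survives to the end. The resulting error $m^{-q}$ exceeds the signal term $m^{-s}$ exactly when $s>q$. Abundant noisy data can perform the warm-up more gently, provided it arrives before the clean data is spent.

## 5 Conclusion

When schedules are retuned, the value of a quality curriculum is governed by the threshold $s=3-1/\beta$. Up to it, a sharp constant factor of extra data compensates for any order. Beyond it, order can change the exponent, although shuffling with suitable weights recovers all but a logarithm. The threshold lies inside the noise-limited regime of Zhu et al. It appears only when the best data becomes cleaner as the budget grows, a case their fixed-variance asymptotics exclude.

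## Limitations

**Model.** We assume Gaussian features, unbiased labels, known variances and capped steps. Orders depend only on the variances. The upper bounds use per-sample weights, so they do not cover quality-blind shuffling. We report no experiments.

**Sharpness.** The constant $C_\beta$ is sharp in the limit of small $\eta$ and large $T$. It is sharp for matching $S$ and $N$ separately at every $s\le q$. For matching only their sum, we prove sharpness under (2). When (2) fails, $C_\beta$ remains an upper bound for that problem, and we have not determined the best constant.

## References

- Y. Bengio, J. Louradour, R. Collobert, J. Weston (2009). Curriculum learning. ICML.
- R. Berthier, F. Bach, P. Gaillard (2020). Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. arXiv:2006.08212.
- B. Li et al. (2025). Functional scaling laws in kernel regression: loss dynamics and learning rate schedules. NeurIPS.
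- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu (2026). Optimal learning rate schedules under functional scaling laws: power decay and warmup-stable-decay. arXiv:2602.06797.
- J. Li, D. Zou (2026). Learning with synthetic data via SGD in high-dimensional linear regression. arXiv:2609.09572.
- K. Luo et al. (2026). How learning rate decay wastes your best data in curriculum-based LLM pretraining. ICLR.
- E. Paquette, C. Paquette, L. Xiao, J. Pennington (2024). 4+3 phases of compute-optimal neural scaling laws. NeurIPS.
- S. Song, K. Chaudhuri, A. Sarwate (2015). Learning from data with heterogeneous noise using SGD. arXiv:1412.5617.
- A. Varre, L. Pillaud-Vivien, N. Flammarion (2021). Last iterate convergence of SGD for least-squares in the interpolation regime. arXiv:2102.03183.
- J. Wang et al. (2026). Fast catch-up, late switching: optimal batch size scheduling via functional scaling laws. arXiv:2602.14208.
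- Y. Wang, F. Liu, Y. Chen (2026). From spectra to joint schedules in LLM pre-training: 3+3(+2) scaling-law regimes. arXiv:2609.40148.
- H. Wen, K. Luo, T. Yan, W. Chen, K. Lyu (2026). Data schedules and learning rate schedules should be designed together. arXiv:2610.29348.
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli (2026). When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.
- Z. Zhu, X. Wang, S. Wu, J. Fu, X. Liu (2026). How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698.

## A Proof of Theorem 3.1

For batch $k$, let $h_k=\sum a_i$, $r_k=\sum a_i^2$ and $w_k=\sum a_i^2v_i$. Then $r_k\le\eta h_k$. Put $t_k=h_1+\dots+h_k$, $m_{k,j}=\mathbb E(\theta_{k,j}-\theta^\star_j)^2$ and $F_k=\sum_j\lambda_jm_{k,j}$. Wick's formula gives
$$m_{k,j}=(1-h_k\lambda_j)^2m_{k-1,j}+\lambda_jw_k+r_k\lambda_j\bigl(F_{k-1}+\lambda_jm_{k-1,j}\bigr).$$
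The solution is linear in $(m_0,w)$, which gives the decomposition into $S+N$.

We have $0\le\lambda_jm_{k-1,j}\le F_{k-1}$. For $\eta\lambda_1\le1/2$ we also have
$$e^{-2(1+\eta\lambda_1)h_k\lambda_j}\le(1-h_k\lambda_j)^2\le e^{-2h_k\lambda_j}.$$
By (1), moving the argument $t$ of $e$ or $K$ by $O(\eta)(1+t)$ changes its value by a factor $1+O(\eta)$. Unrolling the recursion therefore gives
$$(1-O(\eta))(f+AF)\le F\le f+2AF,\qquad (AF)_k=\sum_{l\le k}r_lK(t_k-t_l)F_{l-1}.\tag{3}$$
Here $f_k=e(t_k)$ for the signal error, and $f_k=\sum_{l\le k}w_lK(t_k-t_l)$ for the noise error.

Let $K^{(l)}_k=K(t_k-t_l)\mathbf 1\{k\ge l\}$. Since $(K*K)(t)\le2K(t/2)\int_0^\infty K\lesssim K(t)$, and $r_k\le\eta h_k$, we obtain
$$AK^{(l)}\le O(\eta)K^{(l)}.$$
The same holds for nonnegative combinations of the $K^{(l)}$. These include $f$ in the noise case and $Af$ in the signal case. As $A$ is nilpotent, iterating (3) gives
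$$N=(1+O(\eta))\sum_lw_lK(T-t_l),$$
$$(1-O(\eta))\bigl(e(T)+\tilde M\bigr)\le S\le e(T)+(2+O(\eta))\tilde M,$$
where $\tilde M=\sum_lr_lK(T-t_l)e(t_{l-1})$.

Finally, a sample $i$ in batch $l$ has $g_i^2=(1+O(\eta))a_i^2K(T-t_l)$ and $e(\tau_i)=(1+O(\eta))e(t_{l-1})$. ∎

## B Proofs of Proposition 3.3 and Theorem 4.1

**Proof of Proposition 3.3.** The lower bound follows from Theorem 3.1 and $g_i^2\ge a_i^2K(T)$.

For the upper bound, take $a$ with $T>0$; the case $T=0$ is immediate. Use batches of size one and the clock
$$\tau_i'=\delta T\bigl(1-(1-\tau_i/T)^{1/\delta}\bigr).$$
Then $a_i'\le a_i$, $\tau_i'\ge\delta\tau_i$ and $T'=\delta T$. Since $\sqrt{K(u)}\lesssim u^{\delta-1}$,
$$g_i'\lesssim(T'-\tau'_{i-1})^\delta-(T'-\tau_i')^\delta=(\delta T)^\delta a_i/T .$$
Also $g_i'\le\sqrt{K(0)}\,a_i$. Hence $g_i'^2\lesssim(1+T)^{-\gamma}a_i^2$, and Theorem 3.1 bounds the risk by $O(J(a))$. ∎

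**Lemma B.1 (Warm-up).** Fix $\alpha>2$. Let $t_0\ge0$, and let $x_1,\dots,x_n\ge0$ have sum $X>0$. There are $a_i\in[0,x_i]$ with sum at least $X/2$ such that the clock $\tau_i=t_0+a_1+\dots+a_i$ satisfies
$$a_i^2(1+\tau_i)^{-\alpha}\lesssim(1+t_0)^{2-\alpha}X^{-2}x_i^2 .$$

*Proof.* Let
$$\rho(t)=1+\tfrac{\alpha-2}4X(1+t_0)^{\alpha/2-1}(1+t)^{-\alpha/2},$$
and define $\tau_i$ by $\int_{\tau_{i-1}}^{\tau_i}\rho=x_i$. The weights sum to at least $X/2$ because $\int_{t_0}^\infty(\rho-1)=X/2$. Since $\rho$ decreases, $a_i\le x_i/\rho(\tau_i)$, which gives the other two claims. ∎

**Proof of Theorem 4.1.**

*Step 1: upper bound for every order.* Fix $x$. If $X<1$, then $J^\circ(x)\gtrsim1=J(0)$. Otherwise apply Lemma B.1 with $t_0=0$ and $\alpha=\max\{s,q\}$. This gives
$$J(a)\lesssim X^{-s}+X^{-\gamma}\sum_ix_i^2v_i+X^{-\gamma-2+\alpha-s}\sum_ix_i^2 .$$
For $s\ge q$ the right side is $O(J^\circ(x))$. For $s<q$ its last term is $X^{-1-s}\sum x_i^2\le X^{-s}$, so the same conclusion holds.

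*Step 2: lower bound for clean-first.* Fix weights $a$ on the clean-first order. If $T<2$, then $J(a)\gtrsim1=J^\circ(0)$. Otherwise let $I=\{i:\tau_i\le1\}$ and $n_0=|I|$. The set $I$ has weight at least $1/2$, so Cauchy–Schwarz gives $W(a)\gtrsim1/n_0$.

Let $I'$ index the $n_0$ largest weights outside $I$, or all of them if there are fewer. Let $b$ be their sum. Set $x_i=b/n_0$ on $I$, $x_i=0$ on $I'$, and $x_i=a_i$ elsewhere. Then $X\in[T-1,T]$, and every $x_i\le b/n_0\le\min\{\eta,T/n_0\}$. Thus
$$\sum_i x_i^2\le T^2/n_0\lesssim T^2W(a).$$
Since the variances are nondecreasing,
$$\sum_{I}x_i^2v_i\le\frac{b^2}{n_0}\max_Iv_i\le\sum_{I'}a_i^2v_i .$$
Hence $J^\circ(x)\lesssim J(a)$. Proposition 3.3 completes the proof. ∎

## C Proof of Theorem 4.2(I)

The bound $R_{\rm worst}\lesssim R_{\rm best}$ follows from (8) in Appendix D. Here we prove statements 1 and 2, allowing constants to depend on $C$.

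We need two inequalities. Since $K$ decreases, any function $0\le\psi\le1$ on $[0,\infty)$ satisfies
$$\int\psi\sqrt K\le G\Bigl(\int\psi\Bigr).\tag{4}$$
For $y_1,y_2\ge0$, Hölder's inequality gives
$$C_\beta^{-1/2}y_1^\delta+C_\beta^{-\delta}y_2^\delta\le(z^{-\beta}+z^{-1})^{1-\delta}(y_1+y_2)^\delta=(y_1+y_2)^\delta.\tag{5}$$

**Step 1: noise budgets.** Write $C=\mu^3C_\beta$ with $\mu>1$, and put $\kappa=\mu^{-2}C_\beta^{-1/2}$. Label the samples of $P$ by $k$ and those of $C\cdot P$ by $l$, both in increasing order of variance. Each sample of $P$ keeps its value $g_k$ from the given schedule.

Let $\pi_{lk}$ be the length of $(l-1,l]\cap(C(k-1),Ck]$. Then $\sum_k\pi_{lk}\le1$ and $\sum_l\pi_{lk}=C$. If $\pi_{lk}>0$, then $l\le\lceil Ck\rceil$, so $v_l'\le v_k$.

Give sample $l$ the budget $b_l=\kappa\sum_k\pi_{lk}g_k$. By Cauchy–Schwarz and $\sum_k g_k=G(T)$,
$$\sum_lv_l'b_l^2\le\kappa^2CV=V/\mu,\qquad\sum_lb_l=\kappa C\,G(T).\tag{6}$$

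For a set $E$ of new samples, the numbers $\psi_k=C^{-1}\sum_{l\in E}\pi_{lk}$ lie in $[0,1]$ and sum to at most $|E|/C$. The $g_k$ are integrals of $\sqrt K$ over disjoint intervals of length at most $\eta$. So (4) gives
$$\sum_{l\in E}b_l\le\kappa C\,G(\eta|E|/C).\tag{7}$$

**Step 2: a greedy schedule.** Fix any order of $C\cdot P$. Put $T'=\mu T$, $p=q/2>1$ and $\varepsilon=(p-1)(\mu-1)$.

Use batches of size one, and assign weights from the last sample backwards. Let $u$ be the weight assigned so far, and let $t=T'-u$. Give the current sample $l$ the largest weight $a'$ satisfying

- (a) $a'\le\eta$;
- (b) $a'\le\eta(1+t)^p/(\varepsilon T)$;
- (c) $G(u+a')-G(u)\le b_l$;
- (d) $a'\le t$.

We claim that the weights sum to $T'$ when $T$ is large. Suppose they do not. Then (d) is never tight, so we can classify each sample by one tight constraint among (a)–(c). Let $YT$ be the total weight of class (a), which therefore has $YT/\eta$ members.

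A sample of class (b) has $\int_{t-a'}^t(1+r)^{-p}dr\ge\eta/(\varepsilon T)$. These intervals are disjoint, and the integral over $[0,\infty)$ is $1/(p-1)$. So class (b) has at most $(\mu-1)T/\eta$ members.

The intervals $[u,u+a']$ of class (c) have total length at most $(\mu-Y)T$. Using (4), (6) and (7),
$$G\bigl((\mu-Y)T\bigr)\ge\sum_{\text{class (c)}}b_l\ge\mu\sqrt{C_\beta}\Bigl[G(T)-G\Bigl(\frac{(Y+\mu-1)T}{C}\Bigr)\Bigr].$$
As $T\to\infty$, $G(yT)/G(T)\to y^\delta$ uniformly for bounded $y\ge0$. Therefore
$$1\le\mu^{-1}C_\beta^{-1/2}(\mu-Y)^\delta+\mu^{-3\delta}C_\beta^{-\delta}(Y+\mu-1)^\delta+o(1)\le\Bigl(\frac{2\mu-1}{\mu^2}\Bigr)^\delta+o(1).$$
The last step uses $2\delta<1$ and (5). Since $2\mu-1<\mu^2$, this is impossible for large $T$, uniformly in the pool and its order.

**Step 3: comparing the errors.** The new schedule has $g_l'\le b_l$. By (6) and Theorem 3.1, for small $\eta$,
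$$N'\le(1+c\eta)V/\mu\le N .$$

In the construction, $t$ is the new clock $\tau_l'$. Applying (a) in the second half of the horizon and (b) in the first half gives
$$M'\lesssim\eta T^{-s}+\eta T^{-q}\int_0^{T'}(1+t)^{p-s}dt\lesssim\eta T^{-s}.$$
The last step uses $s\le q=2p$, which gives $(1+t)^{p-s}\le(1+T')^{q-s}(1+t)^{-p}$. Thus, for large $T$ and small $\eta$,
$$S'\le\bigl(\mu^{-s}+o(1)+O(\eta)\bigr)e(T)\le(1-c\eta)e(T)\le S .$$
Every schedule has risk at least $e(T)/2$, so the assertion about $R_{\rm best}$ follows too. This proves statement 1.

**Step 4: an extremal pool.** Put $\chi=z^{-2\beta}$ and $\vartheta=s\beta z^{-\beta}$. Then
$$\chi^\delta=C_\beta\chi=1/z,\qquad C_\beta(1-1/z)^2=(1-1/z)^{1/\beta}=1/z .$$
For large $T$, take $m=\lceil\chi T/\eta\rceil$ noiseless samples and $n=\lceil T^{s+2}\rceil$ samples of variance $\sigma^2$, where
$$\sigma^2\bigl(G(T)-G(\chi T)\bigr)^2/n=\vartheta e(T).$$

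Run the noisy samples first, with equal values $g_i$ and total weight $(1-\chi)T$. Their weights are $O(T/n)$, hence below $\eta$. Then give each clean sample weight $\chi T/m$. We obtain $V=\vartheta e(T)$ and $M\lesssim G(T)^2/n+\eta e(T)$. So
$$S/e(T)\le1+O(\eta)+o(1),\qquad N/e(T)\le\vartheta+O(\eta).$$

Now take any schedule on the clean-first order of $C\cdot P$, with horizon $\ell T$. The noisy samples come last and number at most $Cn+1$. Their total weight $U$ is at least $(\ell-C\chi)T-O(1)$. Their values $g_i'$ sum to $G(U)$, so
$$V'\ge\sigma^2G(U)^2/(Cn+1).$$
Also $S'\ge(1-c\eta)e(\ell T)$. Up to factors $1-O(\eta)$, these lower bounds on $S'/e(T)$ and $N'/e(T)$ converge to
$$\ell^{-s}\qquad\text{and}\qquad f_C(\ell)=\vartheta z\frac{C_\beta}C(\ell-C\chi)_+^{1/\beta},$$
respectively. The convergence is uniform on compact subsets of $(0,\infty)$. The bounds are monotone in $\ell$, which covers very small and very large $\ell$.

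For $C<C_\beta$ we have $f_C(1)>f_{C_\beta}(1)=\vartheta$. Choose $\ell_0<1$ with $f_C(\ell_0)>\vartheta$. For small $\eta$ and large $T$, we get $S'>S$ if $\ell\le\ell_0$, and $N'>N$ if $\ell\ge\ell_0$.

**Step 5: the total risk.** Assume (2), and let $h(\ell)=\ell^{-s}+f_{C_\beta}(\ell)$. Then $h(1)=1+\vartheta$ and $h'(1)=0$. Condition (2) says that $h(1/z)\ge h(1)$.

On $(0,1/z]$, $h$ decreases. On $(1/z,\infty)$, $h'(\ell)$ has the sign of $k(\ell)-k(1)$, where
$$k(\ell)=\ell^{s+1}(\ell-1/z)^{1/\beta-1}.$$
The function $k$ first decreases from $+\infty$ and then increases. If $1$ were at or before its minimum, $h$ would strictly increase on $[1/z,1]$, contrary to (2). So on $[1/z,\infty)$ the function $h$ increases, then decreases until $\ell=1$, and then increases. Hence $\min h=1+\vartheta$.

Let $C<C_\beta$. For $\ell>C\chi$ we have $\ell^{-s}+f_C(\ell)>h(\ell)$. For $\ell\le C\chi$ we have $\ell^{-s}>z^s\ge1+\vartheta$. The function $\ell^{-s}+f_C(\ell)$ is continuous and diverges at $0$ and $\infty$, so its minimum strictly exceeds $1+\vartheta$. With Step 4, this proves statement 2. ∎

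## D Proofs of Theorem 4.2(II) and Corollary 4.3

**Step 1: a first upper bound.** Choose an order and weights $a$ minimizing $J$. Write $R\asymp R_{\rm best}$ for the minimum, $T$ for the horizon and $W=W(a)$. Since $R_{\rm worst}\le e(0)$, we may assume that $R$ is small. Then $T\gtrsim R^{-1/s}$ and $W\lesssim RT^\gamma$. Taking $x=a$ in Theorem 4.1 gives, for every $s$,
$$R_{\rm worst}\lesssim R+T^{-q}.\tag{8}$$
For $s\le q$ the right side is $O(R)$.

**Step 2: stretching the start of the run.** Let $s>q$. Since $\gamma+d=2-4/s>0$, we have $\nu>q$. Put $\Lambda=R^{-1/\nu}$, and let $c_0>0$ be a small constant. We must show $R_{\rm worst}\lesssim\Lambda^{-q}$.

If $T\ge c_0\Lambda$, this follows from (8). That case always applies when $\nu=s$, because then $T\gtrsim\Lambda$.

Otherwise $W\lesssim c_0^\gamma\Lambda^{\gamma-\nu}$. If $d\le0$, then $\nu=\gamma+q+d$, and we set $L=\Lambda$. If $d>0$, then $\nu=\gamma+q+dq/s$, and we set $L=\Lambda^{q/s}$. In both cases,
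$$L^{-s}\le\Lambda^{-q},\qquad WL^d\lesssim c_0^\gamma\Lambda^{-q},\qquad WL^{q+d}\lesssim c_0^\gamma .$$

Let $t=L^{2/s}$. We have $t\le T$ for large $\Lambda$, since $T\gtrsim\Lambda^{\nu/s}$ and $\nu>2$. Put $y_i=a_iL/t$ when $\tau_i\le t$, and $y_i=0$ otherwise. Then $\sum y_i\in[L/2,L]$ and
$$\sum_iy_i^2(v_i+L^{-2})\lesssim WL^{2-4/s}.$$
Since $q+d=3-4/s$, this gives $\sum y_i^2\lesssim c_0^\gamma L$.

Set $x_i=\min\{\eta,y_i\}\ge y_i-y_i^2/\eta$. For small $c_0$ we get $X\asymp L$. Therefore
$$J^\circ(x)\lesssim L^{-s}+WL^d\lesssim\Lambda^{-q},$$
and Theorem 4.1 gives the upper bound.

**Step 3: a family of pools.** Fix $1<\omega\le s-\gamma$. For each dyadic $t\le\Lambda$, the pool $P_{\Lambda,\omega}$ has a *level* $t$, consisting of
$$n_t=\bigl\lceil\max\{t/\eta,\ \Lambda^\omega t^{2-s}\}\bigr\rceil$$
samples of variance $t^{-s}$.

Run the levels in increasing order of $t$, with weights $t/n_t$. During level $t$ we have $1+\tau_i\ge t$, so each level contributes at most $2\Lambda^{-\omega}$ to $W$. The horizon is of order $\Lambda$. Hence
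$$R_{\rm best}(P_{\Lambda,\omega})\lesssim\Lambda^{-\gamma-\omega}\log\Lambda.\tag{9}$$

Let $t_*=\Lambda^{(\omega-1)/(s-2)}\le\Lambda$. Call the levels $t\le t_*$ *coarse*. They have $n_t\asymp\Lambda^\omega t^{2-s}\ge\Lambda$. The remaining *fine* levels contain $O(\Lambda)$ samples in total.

**Step 4: the lower bound.** Take $\omega=\nu-\gamma$. We show that $J^\circ(x)\gtrsim\Lambda^{-q}$ for every $x$. We may assume $X\ge1$.

If the fine levels carry weight at least $X/2$, then $X\lesssim\Lambda$ and $\sum x_i^2\gtrsim X^2/\Lambda$. Thus $J^\circ\gtrsim X^{-\gamma}/\Lambda\gtrsim\Lambda^{-q}$.

Otherwise the coarse levels carry at least $X/2$. Summing two geometric series,
$$\sum_{t\le t_*}\frac{n_t}{t^{-s}+X^{-2}}\lesssim\Lambda^\omega\sum_t\min\{t^2,X^2t^{2-s}\}\lesssim\Lambda^\omega X^{4/s}.$$
Cauchy–Schwarz now gives $J^\circ\gtrsim X^{-s}+\Lambda^{-\omega}X^d$. There are three cases.

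- *$d\ge0$.* The first term suffices for $X\le\Lambda^{q/s}$. The second suffices for larger $X$, because $\omega\le q+dq/s$.
- *$d<0$ and $X\le\Lambda$.* The second term suffices, because $\omega\le q+d$.
- *$d<0$ and $X>\Lambda$.* Since $\omega\le3-4/s$, the coarse levels above $c_1\Lambda^{2/s}$ contain $O(c_1^{2-s}\Lambda)$ samples. For a large constant $c_1$, they carry weight at most $X/4$. The other coarse levels then carry at least $X/4$ and have $\sum n_tt^s\lesssim\Lambda^{\omega+4/s}$. So $J^\circ\gtrsim X^{1/\beta}\Lambda^{-\omega-4/s}\ge\Lambda^{d-\omega}\ge\Lambda^{-q}$.

Together with (9) and Theorem 4.1, this proves part (II). ∎

**Proof of Corollary 4.3.** Put $Q=n^{-s\beta/(1+s\beta)}$ and $t=(n/m)^{1/s}$. Note that $t^2/n=t^{2-s}/m=m^{-1}(m/n)^{1-2/s}$.

*Upper bounds.* Spreading weight $X=\eta n^{1/(s+1/\beta)}$ evenly over the noisy samples gives $J^\circ\lesssim Q$. Giving weight $\eta$ to each clean sample, and zero to the rest, gives $J^\circ\lesssim m^{-q}$.

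For the best order, run the noisy samples first with weights $\eta t/n$. Apply Lemma B.1 to the clean samples with $x_i=\eta$, $\alpha=s$ and $t_0=\eta t$. This gives $T\gtrsim m$ and $W\lesssim t^{2-s}/m+m^{1-s}$, which yields the stated rate.

*Lower bounds.* We may assume that the total weight is at least $1$. If the noisy samples carry half of it, both functionals are at least of order $\inf_{X>0}(X^{-s}+X^{1/\beta}/n)\asymp Q$.

Otherwise the clean samples carry half, and the total weight is $O(m)$. Then $J^\circ\gtrsim X^{-\gamma}/m\gtrsim m^{-q}$. For $J$, it suffices to show $W\gtrsim t^{2-s}/m$. If $T\le t$, the clean samples give $W\gtrsim T^{2-s}/m\ge t^{2-s}/m$. If $T>t$, Cauchy–Schwarz on $\{i:\tau_i\le t\}$ gives $W\gtrsim t^2/(n+mt^s)\asymp t^{2-s}/m$. ∎

## E Proof of Theorem 4.4

Generate the random order by giving each sample an independent uniform position in $[0,1]$. For weights with horizon $T$ and dyadic $t\le T/2$, let $I_t=\{i:t<\tau_i\le2t\}$. This set has weight at least $t/2$.

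**Step 1: upper bound.** Take $a,T,W,R$ as in Appendix D. If $W\ge1/T$ or $T\ge1/R$, then (8) gives $R_{\rm worst}\lesssim R$. Assume neither holds. For a small constant $c_2$, put
$$k=\lceil\log_2T\rceil\lesssim\log(1/R),\qquad t_1=\min\Bigl\{\frac T2,\ \Bigl(\frac{c_2}{kW}\Bigr)^{1/(s-1)}\Bigr\}.$$
Then $t_1\to\infty$ as $R\to0$.

For each dyadic $t\le t_1$, reserve a window of length $1/(2k)$ in $[0,1/2]$. Make the windows disjoint and arrange them by increasing $t$. A sample of $I_t$ that lands in window $t$ receives weight $\min\{\eta,2ka_i\}$. All other samples in $[0,1/2]$ receive weight zero.

We have $\sum_{I_t}a_i^2\lesssim Wt^s$. The total weight in window $t$ therefore has mean at least $t/2-O(kWt^s)\ge t/4$ and variance $O(kWt^s)$. By Chebyshev's inequality, every window $t$ receives at least $t/8$, except with probability
$$O\Bigl(\sum_{t\le t_1}kWt^{s-2}\Bigr)=O(1/t_1).$$
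On this event, the new clock satisfies $1+\tau'\gtrsim t$ in window $t$, and $\tau'\gtrsim t_1$ at position $1/2$.

The sum of $a_i'^2(v_i+t^{-s})$ over all windows has mean $O(kW)$. By Markov's inequality, it is $O(kW)$ with probability at least $3/4$. On the preceding event, this sum bounds the first half's contribution to $W(a')$ up to a constant.

The samples in $(1/2,1]$ have $\sum a_i\ge T/4$, except with probability $O(1/T)$. Apply Lemma B.1 to them with $x_i=a_i$, $\alpha=s$ and $t_0$ equal to the current clock. They contribute $O(W+t_1^{2-s}/T)$ to $W(a')$, and
$$t_1^{2-s}/T\le t_1^{1-s}\lesssim kW+T^{1-s}.$$
The new horizon is at least $T/8$. So for small $R$, with probability greater than $1/2$,
$$J(a')\lesssim T^{-s}+T^{-\gamma}(kW+T^{1-s})\lesssim kR .$$

**Step 2: lower bound.** Use $P_{\Lambda,\omega}$ with $\omega=1+\min\{s-q,\,1-2/s\}$, so that $t_*\le\Lambda^{1/s}$. Let $k=\lceil\log\Lambda\rceil$. By (9), it suffices to show that $\min_aJ(a)\gtrsim\Lambda^{-\gamma-\omega}k^2$ with probability tending to one.

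Divide $[0,1]$ into $k$ equal cells. By Chebyshev's inequality and a union bound, with probability $1-O(k^3/\Lambda)$ each cell contains at most $2n_t/k$ samples of each coarse level $t$. Any interval of length $\ell$ then contains $O((\ell+1/k)n_t)$ such samples. Work on this event, and fix weights with $T\ge1$; smaller horizons give $J\gtrsim1$.

Suppose the coarse levels carry half the weight. They have $\sum n_tt^s\lesssim\Lambda t_*^s\le\Lambda^2$, so $J\gtrsim T^{2-\gamma}\Lambda^{-2}\ge\Lambda^{-2}$. This suffices because $\gamma+\omega>2$.

Otherwise the fine levels carry half, so $T\lesssim\Lambda$. It remains to prove $W\gtrsim\Lambda^{-\omega}k^2$. If $T\le\sqrt{t_*}$, the fine samples give
$$W\gtrsim T^{2-s}/\Lambda\ge\Lambda^{-\omega+(\omega-1)/2},$$
which suffices.

If $T>\sqrt{t_*}$, consider the dyadic $t\le\sqrt{t_*}/2$, whose number is of order $k$. The sets $I_t$ occupy disjoint intervals of positions, with lengths $\ell_t$ summing to at most $1$. Counting coarse and fine samples separately,
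$$\sum_{i\in I_t}\frac1{v_i+t^{-s}}\lesssim\Bigl(\ell_t+\frac1k\Bigr)\Lambda^\omega\sum_{u\text{ dyadic}}\min\{u^2,t^su^{2-s}\}+\Lambda t^s\lesssim\Bigl(\ell_t+\frac1k\Bigr)\Lambda^\omega t^2 .$$
The last step uses $\Lambda t^s=\Lambda^\omega t^2(t/t_*)^{s-2}\lesssim\Lambda^\omega t^2/k$. Applying Cauchy–Schwarz within each $I_t$, and then across the values of $t$, gives
$$W\gtrsim\Lambda^{-\omega}\sum_t\frac1{\ell_t+1/k}\gtrsim\Lambda^{-\omega}k^2 .$$
Proposition 3.3 completes the proof. ∎
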